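\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}_n}

\title{A Short Proof of Wild Bootstrap Validity for Linear Regressions with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of \cite{li2025} that a modified wild bootstrap is valid in heteroskedastic regressions with many covariates. One elementary lemma covers both the $t$-ratio and its bootstrap counterpart, and the only limit theorem quoted is the Berry--Esseen inequality. The proof also shows that the condition on the fitted values can be dropped, and that the theorem holds with or without the adjustment factor.
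\end{abstract}

\section{Introduction}

Regressions with fixed effects or series terms often have a number of controls $q_n$ that is comparable to the sample size $n$. \cite{cjn2018} show that the least squares estimator of a single coefficient is then still asymptotically normal, but that the Eicker--White variance estimator is in general inconsistent. They construct a consistent replacement, and \cite{kss2020} and \cite{jochmans2022} give alternatives based on cross-fitting.

Resampling is delicate in this regime \citep{elkaroui2018}, which lies outside the theory of \cite{mammen1993} for the wild bootstrap of \cite{wu1986}. \cite{li2025} rescales the null-restricted residuals by an adjustment factor, and Theorem~1 of that paper states that the resulting wild bootstrap consistently estimates the distribution of Jochmans's $t$-ratio. Its proof, the only one we know of, splits the error of the bootstrap variance estimator into four sums and computes two conditional moments of each. It then invokes a multiplier central limit theorem, and it relies on \cite{cjn2018} and \cite{jochmans2022} for the limit of the original $t$-ratio.

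In this paper, we prove the whole theorem, including that limit, with one lemma used twice. Both $t$-ratios have the form
\[
\frac{c'\xi}{\sqrt{\xi'B\xi+h'\xi}},
\]
up to negligible terms, where $\xi$ is the vector of errors or of bootstrap weights and $B_{ii}\approx c_i^2$. If the variance of the numerator stays away from zero, such a ratio is asymptotically standard normal as soon as $B$ and $h$ are small in Euclidean norm. Passing to the bootstrap essentially multiplies the entries of $c$, $B$ and $h$ by residuals. Residuals have bounded fourth moments, so small coefficients stay small. This takes two lines, displayed in \eqref{eq:transfer}, and replaces the separate analysis of the bootstrap variance estimator. It also avoids a bound on the largest residual that is used in \cite{li2025} but does not follow from the assumptions (see Appendix~\ref{sec:discussion}).

The ingredients are familiar. Lemma~\ref{lem:moments} is a block version of standard moment bounds; e.g., see \cite{whittle1960}. Estimators of variances are controlled through the Frobenius norm of a quadratic form by \cite{kss2020} and \cite{jing2026}, among others. The facts about the design, the limit of the original $t$-ratio, and the expansion \eqref{eq:ew}, all of which we reprove, are due to \cite{cjn2018} and \cite{jochmans2022}.

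\section{Model and Setup}\label{sec:setup}

In vector notation, the model is
\[
y=x\beta+W\gamma+u,
\]
where $y,x,u\in\mathbb{R}^n$, the coefficient $\beta$ is a scalar, and $W$ is an $n\times q_n$ matrix with rows $w_i'$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Multiplication by an orthogonal projection increases neither.

Let $M$ be the orthogonal projection off the columns of $W$, and put $\hat v=Mx$. The least squares estimator is $\hat\beta_n=\hat v'y/\|\hat v\|^2$, with residuals $\hat u=M(y-x\hat\beta_n)$. For $H_0:\beta=\beta_0$, the statistic of \cite{jochmans2022} is
\begin{equation}\label{eq:def}
t_n=\frac{\hat\beta_n-\beta_0}{\acute\Omega_n^{1/2}},\qquad
\acute\Omega_n=\|\hat v\|^{-4}\sum_{i=1}^n\frac{\hat v_i^2\,y_i\hat u_i}{M_{ii}}.
\end{equation}
Define
\[
b=\hat v/\|\hat v\|,\qquad D=\diag(b_i^2/M_{ii}),\qquad A=D(M-bb').
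\]
The matrix $M-bb'$ is the orthogonal projection off $x$ and the columns of $W$, so $\hat u=(M-bb')u$. Under $H_0$, therefore,
\begin{equation}\label{eq:t}
t_n=\frac{b'u}{\sqrt{y'Au}}.
\end{equation}

\section{Modified Wild Bootstrap Procedure}\label{sec:boot}

The bootstrap statistic of \cite{li2025} is obtained in three steps.

\textbf{Step 1:} Compute the null-restricted residuals $\tilde u=M(y-x\beta_0)$ and fitted values $\hat\mu=y-\tilde u$.

\textbf{Step 2:} Draw random weights $\omega=(\omega_1,\dots,\omega_n)'$ and set $u_i^*=a_n\omega_i\tilde u_i$, where
\[
a_n=\sqrt{\max\{\acute\Sigma_n,1/n\}/\hat\Sigma_n},\qquad
\acute\Sigma_n=\sum_{i=1}^n\frac{\hat v_i^2\,y_i\tilde u_i}{M_{ii}},\qquad
\hat\Sigma_n=\sum_{i=1}^n\hat v_i^2\tilde u_i^2 .
\]

\textbf{Step 3:} Let $t_n^*$ be the statistic \eqref{eq:def} recomputed with $y^*=\hat\mu+u^*$ in place of $y$.

\medskip
\textbf{Comment 1.} The vector $y^*$ satisfies the model with coefficient $\beta_0$ and error $u^*$, so \eqref{eq:t} applies to it. Writing $R=\diag(\tilde u_i)$ and cancelling $a_n$ gives
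\begin{equation}\label{eq:tstar}
t_n^*=\frac{(Rb)'\omega}{\sqrt{\omega'(RAR)\,\omega+(a_n^{-1}RA'\hat\mu)'\omega}}.
\end{equation}

\textbf{Comment 2.} The adjustment factor survives in \eqref{eq:tstar} only in a term that will be negligible, so all we need from it is $a_n^{-1}=O_p(1)$. That studentization can make up for a resampling scheme with the wrong variance is well known for permutation tests; e.g., see \cite{janssen1997} and \cite{chung2013}.

\section{Asymptotic Theory}\label{sec:theory}

Let $\cW$ be a $\sigma$-field for which $W$ is measurable, and let $\cF$ be generated by $x$ and $\cW$. A $\sigma$-field in a subscript indicates conditioning. Let $v_i=x_i-(\sum_jE[x_jw_j'])(\sum_jE[w_jw_j'])^{-1}w_i$, and define
\begin{gather*}
e=E_{\cF}[u],\qquad \epsilon=u-e,\qquad \mu=E_{\cF}[y]=y-\epsilon,\qquad \sigma_i^2=E_{\cF}[\epsilon_i^2],\\
V=x-E_{\cW}[x],\qquad Q=E_{\cW}[v],\qquad \tilde V=MV,\qquad \tilde Q=MQ,\qquad \bar e=E_{\cW}[e],\\
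\eta_n=n^{-1}E\|e\|^2,\qquad \rho_n=n^{-1}E\|\bar e\|^2,\qquad \chi_n=n^{-1}E\|Q\|^2 .
\end{gather*}
Assumptions \ref{ass:1}--\ref{ass:5} are those of \cite{li2025}, except that the requirement $\max_i|\hat\mu_i|=o_p(\sqrt n)$ has been removed from the last one.

\begin{assumption}\label{ass:1}
Given $\cF$, the entries of $\epsilon$ are uncorrelated. There is a partition $N_1,\dots,N_G$ of $\{1,\dots,n\}$ with $L=\max_g|N_g|=O(1)$ such that, given $\cW$, the $G$ families $\{\epsilon_i,V_i:i\in N_g\}$ are independent.
\end{assumption}

\begin{assumption}\label{ass:2}
$P[\operatorname{rank}W=q_n]\to1$, $\limsup_n q_n/n<1$, and
\[
\max_i\big(E_{\cF}[\epsilon_i^4]+\sigma_i^{-2}+E_{\cW}[V_i^4]\big)+\frac{n}{E_{\cW}\|\tilde V\|^2}=O_p(1).
\]
\end{assumption}

\begin{assumption}\label{ass:3}
The sequence $\chi_n$ is bounded, each of $\eta_n$, $n(\eta_n-\rho_n)$ and $n\chi_n\eta_n$ tends to zero, and $\max_i|\hat v_i|=o_p(\sqrt n)$.
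\end{assumption}

\begin{assumption}\label{ass:4}
The sequence $n\eta_n$ is bounded, $\sum_i\tilde Q_i^4=O_p(n)$, and $\max_i|\mu_i|=o_p(\sqrt n)$. Also, $\min_iM_{ii}$ is positive with probability tending to one, and its reciprocal is $O_p(1)$.
\end{assumption}

\begin{assumption}\label{ass:5}
The weights $\omega_i$ are drawn independently of each other and of the data from a distribution with mean zero, variance one, and a finite fourth moment.
\end{assumption}

\begin{theorem}\label{thm:main}
Write $F_n(z)=P[t_n\le z]$ and $F_n^*(z)=P[t_n^*\le z\mid y,x,W]$. Under $H_0$ and Assumptions \ref{ass:1}--\ref{ass:5},
\[
\sup_{z\in\mathbb{R}}|F_n(z)-F_n^*(z)|=o_p(1).
\]
The same holds if $a_n$ is replaced by any positive function of the sample whose reciprocal is $O_p(1)$, such as the constant $1$.
\end{theorem}

The first assertion contains Theorem~1 of \cite{li2025}. Appendix~\ref{sec:proof} proves both assertions by showing that $F_n$ and $F_n^*$ approach the standard normal cdf $\Phi$ uniformly.

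\section{Conclusion}

Once the two $t$-ratios are written as in \eqref{eq:t} and \eqref{eq:tstar}, their normal limits follow from the same lemma, and the bounds needed for the bootstrap are inherited from those for the sample. First-order validity of the percentile-$t$ procedure thus comes from the cross-fit standard error. The adjustment factor still sets the scale of the unstudentized bootstrap, and it may affect finite sample accuracy, which we have not studied.

{\small
\begin{thebibliography}{99}

\bibitem[Cattaneo et~al.(2018)]{cjn2018}
\textsc{Cattaneo, M. D., M. Jansson, and W. K. Newey} (2018): ``Inference in linear regression models with many covariates and heteroscedasticity,'' \emph{Journal of the American Statistical Association}, 113, 1350--1361.

\bibitem[Chung and Romano(2013)]{chung2013}
\textsc{Chung, E. and J. P. Romano} (2013): ``Exact and asymptotically robust permutation tests,'' \emph{The Annals of Statistics}, 41, 484--507.

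\bibitem[El~Karoui and Purdom(2018)]{elkaroui2018}
\textsc{El Karoui, N. and E. Purdom} (2018): ``Can we trust the bootstrap in high-dimensions? The case of linear models,'' \emph{Journal of Machine Learning Research}, 19.

\bibitem[Feller(1971)]{feller1971}
\textsc{Feller, W.} (1971): \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed., Wiley.

\bibitem[Janssen(1997)]{janssen1997}
\textsc{Janssen, A.} (1997): ``Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens--Fisher problem,'' \emph{Statistics \& Probability Letters}, 36, 9--21.

\bibitem[Jing and Mikusheva(2026)]{jing2026}
\textsc{Jing, B. and A. Mikusheva} (2026): ``Variance estimation with multi-way clustering and many regressors,'' arXiv:2612.28905.

\bibitem[Jochmans(2022)]{jochmans2022}
\textsc{Jochmans, K.} (2022): ``Heteroscedasticity-robust inference in linear regression models with many covariates,'' \emph{Journal of the American Statistical Association}, 117, 887--896.

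\bibitem[Kline et~al.(2020)]{kss2020}
\textsc{Kline, P., R. Saggio, and M. S{\o}lvsten} (2020): ``Leave-out estimation of variance components,'' \emph{Econometrica}, 88, 1859--1898.

\bibitem[Li(2025)]{li2025}
\textsc{Li, W.} (2025): ``Wild bootstrap inference for linear regressions with many covariates,'' arXiv:2506.20972.

\bibitem[Mammen(1993)]{mammen1993}
\textsc{Mammen, E.} (1993): ``Bootstrap and wild bootstrap for high dimensional linear models,'' \emph{The Annals of Statistics}, 21, 255--285.

\bibitem[Whittle(1960)]{whittle1960}
\textsc{Whittle, P.} (1960): ``Bounds for the moments of linear and quadratic forms in independent variables,'' \emph{Theory of Probability and Its Applications}, 5, 302--305.

\bibitem[Wu(1986)]{wu1986}
\textsc{Wu, C. F. J.} (1986): ``Jackknife, bootstrap and other resampling methods in regression analysis,'' \emph{The Annals of Statistics}, 14, 1261--1295.

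\end{thebibliography}
}

\newpage
\appendix

\begin{center}
{\Large Supplementary Appendix}
\end{center}

Appendix~\ref{sec:discussion} comments on the assumptions, and Appendix~\ref{sec:proof} proves Theorem~\ref{thm:main}.

The symbols $O_p$ and $o_p$ refer to the joint law of the data and the weights. We use freely that $Y=O_p(E_{\cG}[Y])$ for any $Y\ge0$ and any $\sigma$-field $\cG$, by Markov's inequality. When a definition in Sections \ref{sec:setup}--\ref{sec:boot} involves a zero denominator or a negative radicand, we set $b$, $D$, $t_n$ or $t_n^*$ to zero, or $a_n$ to one. The proof shows that this happens with probability tending to zero, so the convention does not matter.

\section{Discussion on Assumptions}\label{sec:discussion}

Write $\xi_{[g]}=(\xi_i)_{i\in N_g}$ for the blocks of a vector and $B_{[gk]}$ for the blocks of a matrix. Call a random vector $\xi\in\mathbb{R}^n$ \emph{regular given $\cG$} if, conditional on $\cG$, its blocks are independent with mean zero, and $K=\max_iE_{\cG}[\xi_i^4]=O_p(1)$.

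By assumption, $V$ is regular given $\cW$, and $\omega$ is regular given the sample. Moreover, $\epsilon$ is regular given $\cF$. Indeed, $\cF$ is generated by $V$ and $\cW$, and the pairs $(\epsilon_{[g]},V_{[g]})$ are independent given $\cW$. The law of $\epsilon$ given $\cF$ is therefore the product over $g$ of the laws of $\epsilon_{[g]}$ given $V_{[g]}$ and $\cW$.

The assumptions do not imply the bound $\max_ia_n^2\tilde u_i^2=O_p(1)$, which enters three of the four sums in \cite{li2025}. For example, let $w_i=1$ and $\beta_0=\beta=\gamma=0$, and let all $x_i$ and $u_i$ be independent $N(0,1)$. The assumptions hold, but $a_n\to1$ and $\max_i\tilde u_i^2\to\infty$ in probability. We use fourth moments of the residuals in place of their maximum.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

In both lemmas, $\xi$ is regular given $\cG$, and the vectors $c,h$ and the matrix $B$ are $\cG$-measurable.

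\begin{lemma}\label{lem:moments}
$\Var_{\cG}(\xi'B\xi)\le2L^2K\|B\|^2$ and $E_{\cG}[(c'\xi)^4]\le3L^2K\|c\|^4$. In particular,
\[
\xi'B\xi=E_{\cG}[\xi'B\xi]+O_p(\|B\|),\qquad c'\xi=O_p(\|c\|).
\]
\end{lemma}

\begin{proof}
Symmetrizing $B$ does not increase its norm, so take $B$ symmetric. Then $\xi'B\xi=\sum_gY_{gg}+2\sum_{g<k}Y_{gk}$, where $Y_{gk}=\xi_{[g]}'B_{[gk]}\xi_{[k]}$. Any two of these terms are conditionally uncorrelated, since either they are independent or some block occurs exactly once in their product. As $E_{\cG}\|\xi_{[g]}\|^4\le L^2K$, Cauchy--Schwarz gives $E_{\cG}[Y_{gk}^2]\le L^2K\|B_{[gk]}\|^2$, and summing proves the first bound. For the second, take $B=cc'$ and add the square of $E_{\cG}[(c'\xi)^2]=\sum_gE_{\cG}[(c_{[g]}'\xi_{[g]})^2]\le LK^{1/2}\|c\|^2$.
\end{proof}

The next lemma uses the Berry--Esseen inequality \citep[Section XVI.5]{feller1971}: if $Z_1,\dots,Z_G$ are independent with mean zero and $\sum_gE[Z_g^2]=1$, then the cdf of $\sum_gZ_g$ is everywhere within $6\sum_gE|Z_g|^3$ of $\Phi$.

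\begin{lemma}\label{lem:ratio}
Let the entries of $\xi$ be uncorrelated given $\cG$, and put $s^2=\Var_{\cG}(c'\xi)$. Suppose that
\[
s^{-1}=O_p(1),\qquad \|B\|+\|h\|=o_p(1),\qquad B_{ii}=c_i^2(1+o_p(1))\ \text{ uniformly in } i.
\]
If $U=c'\xi+o_p(1)$ and $S=\xi'B\xi+h'\xi+o_p(1)$, then $S/s^2=1+o_p(1)$, and $T=U/\sqrt S$ satisfies $\sup_z|P_{\cG}[T\le z]-\Phi(z)|=o_p(1)$.
\end{lemma}

\begin{proof}
Since $E_{\cG}[\xi'B\xi]=\sum_iB_{ii}E_{\cG}[\xi_i^2]=s^2(1+o_p(1))$, Lemma~\ref{lem:moments} gives $S/s^2=1+o_p(1)$. Hence $T=Z+o_p(1)$, where $Z=c'\xi/s=O_p(1)$. Write $Z=\sum_gZ_g$ with $Z_g=c_{[g]}'\xi_{[g]}/s$. By Cauchy--Schwarz and the condition on the diagonal of $B$,
\[
\Delta=\sum_gE_{\cG}|Z_g|^3\le\Big(\sum_gE_{\cG}[Z_g^4]\Big)^{1/2}\le s^{-2}\Big(L^3K\sum_ic_i^4\Big)^{1/2}=O_p(\|B\|)=o_p(1).
\]
As $\Phi$ is $1$-Lipschitz, the Berry--Esseen inequality gives, for every $\tau>0$,
\[
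\sup_z|P_{\cG}[T\le z]-\Phi(z)|\le6\Delta+\tau+P_{\cG}[|T-Z|>\tau]=\tau+o_p(1).\qedhere
\]
\end{proof}

We now prove the theorem. Note that $\|e\|=O_p(1)$, because $n\eta_n$ is bounded.

\paragraph{The design.} The vector $x-v$ is $\cW$-measurable and lies in the column space of $W$. Thus $v=Q+V$ and $\hat v=\tilde Q+\tilde V$. Since $\|M\|\le\sqrt n$ and $\|\tilde Q\|\le\|Q\|=O_p(\sqrt n)$, Lemma~\ref{lem:moments} gives
\[
\|\hat v\|^2\ge V'MV+2\tilde Q'V=E_{\cW}\|\tilde V\|^2+O_p(\sqrt n),
\]
so $\|\hat v\|^{-1}=O_p(n^{-1/2})$ by Assumption~\ref{ass:2}. The rows of $M$ have norm at most one, so Lemma~\ref{lem:moments} also gives $\sum_i\tilde V_i^4=O_p(n)$. By Assumption~\ref{ass:4}, $\sum_i\hat v_i^4=O_p(n)$, and
\begin{equation}\label{eq:D}
\|D\|\le\frac{(\sum_i\hat v_i^4)^{1/2}}{\|\hat v\|^2\min_iM_{ii}}=O_p(n^{-1/2}),\qquad
\|D\mu\|\le\|D\|\max_i|\mu_i|=o_p(1).
\end{equation}
Finally, $E\|e-\bar e\|^2=n(\eta_n-\rho_n)$ and $E\|\bar e\|^2\le n\eta_n$. By Lemma~\ref{lem:moments} and Assumption~\ref{ass:3},
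\begin{equation}\label{eq:bias}
|b'e|\le\|e-\bar e\|+\frac{\|Q\|\,\|\bar e\|+|V'M\bar e|}{\|\hat v\|}
=o_p(1)+O_p\big(\sqrt{n\chi_n\eta_n}+\sqrt{\eta_n}\big)=o_p(1).
\end{equation}

\paragraph{The sample statistic.} By the definition of $A$ and \eqref{eq:D},
\begin{equation}\label{eq:A}
\|A\|+\|A'\mu\|\le\|D\|+\|D\mu\|=o_p(1),\qquad A_{ii}=b_i^2(1-D_{ii}).
\end{equation}
Lemma~\ref{lem:moments} then gives $y'Ae=\mu'Ae+\epsilon'Ae=o_p(1)$. Together with \eqref{eq:bias}, this shows that
\[
b'u=b'\epsilon+o_p(1),\qquad y'Au=\epsilon'A\epsilon+(A'\mu)'\epsilon+o_p(1).
\]
Also, $s^2=\Var_{\cF}(b'\epsilon)=\sum_ib_i^2\sigma_i^2\ge\min_i\sigma_i^2$. So Lemma~\ref{lem:ratio} applies to \eqref{eq:t}, given $\cF$, with
\[
(\xi,c,B,h)=(\epsilon,\ b,\ A,\ A'\mu).
\]
Taking expectations yields $\sup_z|F_n(z)-\Phi(z)|\to0$ by bounded convergence. The matrix $DM$ obeys the same norm bounds as $A$ and has diagonal entries $b_i^2$, so the same argument gives $y'DMu/s^2=1+o_p(1)$.

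\paragraph{The bootstrap scale.} Under $H_0$ we have $\tilde u=Mu$. The variance of $(Rb)'\omega$ given the sample is thus $\hat s^2=\|Rb\|^2=u'Ju$, where $J=M\diag(b_i^2)M$ has $\|J\|\le\|D\|=o_p(1)$. By Lemma~\ref{lem:moments},
\begin{equation}\label{eq:ew}
\hat s^2=\epsilon'J\epsilon+2e'J\epsilon+e'Je=\sum_iJ_{ii}\sigma_i^2+o_p(1).
\end{equation}
The $J_{ii}$ are nonnegative, and their sum $\sum_ib_i^2M_{ii}$ lies between $\min_iM_{ii}$ and $1$. By Assumptions \ref{ass:2} and \ref{ass:4}, both $\hat s$ and $\hat s^{-1}$ are $O_p(1)$. Since $a_n^2\ge\acute\Sigma_n/\hat\Sigma_n=y'DMu/\hat s^2$, it follows that $a_n^{-1}=O_p(1)$. Nothing else about $a_n$ will be used.

\paragraph{The bootstrap statistic.} Write $\|Y\|_4=(E_{\cF}[Y^4])^{1/4}$. Since $\tilde u=M\epsilon+Me$, Lemma~\ref{lem:moments} provides a single $\cF$-measurable $C=O_p(1)$ such that $\|c'\epsilon\|_4$ and $\|c'\tilde u\|_4$ are at most $C\|c\|$ for every $\cF$-measurable $c$. Let $A_j$ be the $j$th column of $A$. As $\hat\mu=\mu+\epsilon-\tilde u$, we have $\|\tilde u_j\|_4\le C$ and $\|A_j'\hat\mu\|_4\le|A_j'\mu|+2C\|A_j\|$. By Cauchy--Schwarz,
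\begin{equation}\label{eq:transfer}
\begin{aligned}
E_{\cF}\|RAR\|^2&=\sum_{i,j}A_{ij}^2\,E_{\cF}[\tilde u_i^2\tilde u_j^2]\le C^4\|A\|^2,\\
E_{\cF}\|RA'\hat\mu\|^2&=\sum_jE_{\cF}[\tilde u_j^2(A_j'\hat\mu)^2]\le2C^2\|A'\mu\|^2+8C^4\|A\|^2 .
\end{aligned}
\end{equation}
By \eqref{eq:A}, therefore, $\|RAR\|+\|a_n^{-1}RA'\hat\mu\|=o_p(1)$ and $(RAR)_{ii}=(Rb)_i^2(1-D_{ii})$. So Lemma~\ref{lem:ratio} applies to \eqref{eq:tstar}, given the sample, with
\[
(\xi,c,B,h)=(\omega,\ Rb,\ RAR,\ a_n^{-1}RA'\hat\mu).
\]
Hence $\sup_z|F_n^*(z)-\Phi(z)|=o_p(1)$, and the triangle inequality completes the proof. \hfill$\blacksquare$

\end{document}
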